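# A variational proof of the signal-to-noise contrast in variable screening for multivariate additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Zhang and Zhang screen the covariates of a multivariate additive random-effects model with a nulled signal-to-noise ratio (SNR). Their main theorem gives the asymptotic value of this index at active and non-active covariates, for a known and for an estimated response covariance. We give a short proof based on the minimization problem that defines the filter. One comparison inequality for constrained minimizers replaces the expansions of inverse matrices, and a variance bound replaces the exponential inequalities. The proof gives finite-sample bounds and corrects a constant in the published statement.

*AMS 2020 subject classifications:* primary 62H12; secondary 62G08.

*Keywords:* Beamforming; Multivariate additive models; Nonparametric variable screening; Signal-to-noise ratio.

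## 1. Introduction

This paper deals with the theory of variable screening in the model

$$\mathbf y_j=\boldsymbol\mu+f_{1j}(\mathbf x_1)+\cdots+f_{pj}(\mathbf x_p)+\mathbf e_j\in\mathbb R^n,\qquad 1\le j\le J.\tag{1}$$

The random functions $f_{kj}$ act coordinatewise on the columns of the design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$. Given $\mathbf X$, they are centered and independent of the errors, which are centered with covariance $\sigma^2I$. The conditional covariance $C$ of a response therefore satisfies $C\ge\sigma^2I$. The aim is to find the few active covariates, those whose components do not vanish.

For a single response, the problem was studied by Huang et al. [9] and Fan et al. [7]. For many responses, Zhang and Oftadeh [14] treated linear components with minimum variance filters (Frost [8], Zhang and Liu [13]), and Ding et al. [6] extended that approach to (1). The main result of [6] is Theorem 2 there for known $C$, with Theorem 4 as its version for estimated $C$. Its proof uses three lemmas that expand quadratic forms in $C^{-1}$ and $C^{-2}$, a computation with partitioned inverses, and five lemmas on covariance estimation built on an exponential inequality. We know of no other proof.

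We instead describe a filter by its gains on the spline columns. For a non-active covariate, the result then follows from one first-order condition and the Cauchy–Schwarz inequality. For an active covariate, it follows from a comparison of two minimizers, and the same comparison handles estimated $C$.

Both ingredients are classical. The passage to gains is Aitken's least squares argument [1]. Its matrix form for the set of all active covariates is Proposition 1 of [6], and it is also used in source localization (see Jurkowska et al. [10]). The comparison adapts the usual stability argument for quadratic programs (see Daniel [3]). Our contribution is to use them to control the numerator and the denominator of the nulled SNR together.

The published statement needs two corrections, both shown to be necessary in Section 3.1. The factor $1/(\zeta_0\sigma^2)$ should be $\zeta_0\sigma^2$. Also, the density bounds must refer to the joint density, as they do in the lemma of Stone [12] on which [6] relies. Apart from these corrections, we obtain the same conclusions under weaker hypotheses.

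Section 2 defines the index, Section 3 proves the theorem, and Section 4 discusses its hypotheses. Three elementary lemmas are proved in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|x|_Q^2=x^\top Qx$, and $P\le Q$ when $Q-P$ is non-negative definite. For positive definite $P$ and $Q$, $\operatorname{tr}(PQ^{-1})$ increases with $P$ and decreases with $Q$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Screening methodology

We number the conditions as in [6].

**C1:** The components are defined on a compact interval $\mathcal I$, and almost surely $|f_{kj}^{(r)}(x)-f_{kj}^{(r)}(x')|\le c_*|x-x'|^\alpha$, for fixed $c_*$, integer $r\ge0$ and $0<\alpha\le1$. Put $r_0=r+\alpha$.

Each component is approximated by a spline of fixed order on quasi-uniform knots, with $\kappa=O(n^v)$ basis functions, where $v<1/2$. Let $\Psi_k$ be the $n\times\kappa$ matrix of the basis evaluated at $\mathbf x_k$. For a set $\omega$ of covariates, $\Psi_\omega$ places these matrices side by side.

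Normalized B-splines sum to one, so the constant must be removed for the inverses in [6] to exist. We restrict the B-spline coefficients to sum to zero and use orthonormal coordinates on that hyperplane. Theorems 1 and 2 below do not depend on this choice.

### 2.1. SNR indices for covariates

Let $D$ have full column rank and let $Z=(I_\kappa,0)^\top$. For positive definite $Q$ and $B$, define

$$U_Q=Q^{-1}D(D^\top Q^{-1}D)^{-1}Z,\qquad \rho(Q,B)=\operatorname{tr}\{U_Q^\top QU_Q\,(U_Q^\top BU_Q)^{-1}\}.$$

For $t\in\mathbb R^\kappa$, the vector $x=U_Qt$ is the unique minimizer of $|x|_Q$ subject to $D^\top x=Zt$. Among feasible vectors, it is characterized by

$$d^\top Qx=0\quad\text{whenever }D^\top d=0.\tag{2}$$

For a covariate $a\notin\omega$, take $D=(\Psi_a,\Psi_\omega)$. The filter for $a$ with $\omega$ nulled is $W=U_C$, and the index in Eq. (4) of [6] is

$$\mathrm{SNR}_{a|\omega}=\rho(C,I)=\operatorname{tr}\{W^\top CW(W^\top W)^{-1}\}.$$

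Screening starts from $\omega=\emptyset$ and repeatedly adds the covariate with the largest index.

### 2.2. Estimation of the response covariance

Let $\hat C=(\hat c_{ik})$ be the sample covariance of the responses, with divisor $J$. Let $\tau=\sqrt{\log(n)/J}$, and let $h\ge0$ be a constant or, more generally, $O_p(1)$. The estimator in [6] combines thresholding [2] with shrinkage [11]:

$$\hat C_h=(\hat c_{ik}\chi_{ik}),\qquad \hat C_{hs}=\hat C_h+\frac{b_n^2}{d_n^2}(\hat\mu I-\hat C_h).$$

Here $\chi_{ik}=1\{|\hat c_{ik}|>h\tau\}$, $\hat\mu=\operatorname{tr}(\hat C_h)/n$, and

$$d_n=\|\hat C_h-\hat\mu I\|_F,\qquad b_n^2=\min\Big\{d_n^2,\ J^{-2}\sum_{j=1}^J\sum_{i,k=1}^n(y_{ij}y_{kj}-\hat c_{ik})^2\chi_{ik}\Big\}.$$

There is no shrinkage if $d_n=0$. The estimated index is $\widehat{\mathrm{SNR}}_{a|\omega}=\rho(\hat C_{hs},I)$.

## 3. Asymptotic analysis

**C2:** After a permutation of the subjects, the responses are strictly stationary given $\mathbf X$, with covariance $C=(c_{ik})$. The active set is $\nu_0=\{1,\dots,q\}$.

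Put $H=\Psi_{\nu_0}$, let $S$ be the covariance of the active spline coefficients, and define $A$ by

$$C=HSH^\top+A.$$

### 3.1. With known C

**C3:** The rows of $\mathbf X$ are i.i.d., and the joint density of the active covariates on $\mathcal I^q$ lies between positive constants $K_1<K_2$.

**C4:** For a positive constant $\theta=\zeta_0\sigma^2$, we have $\eta:=\|A/\theta-I\|\to0$.

The growth condition of [6] is

$$\delta^{-q/2}q^2\kappa^{1-r_0}\to0,\qquad \delta=(1-K_1/K_2)^{1/2}.\tag{3}$$

It implies $q=O(\log n)$ and hence $q\kappa=o(\sqrt n)$, which is all we use from it. By Lemma 1, C3 then gives, with probability tending to one,

$$\lambda_{\min}(H^\top H)\ge cn/\kappa.\tag{4}$$

This plays the role of inequality (8) of [6] and is our only use of C3. As in [6], we condition on the design, and whenever C3 is assumed we take a design that satisfies the bound.

The following comparison will be used twice.

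**Proposition 1.** *If $0<B\le Q$ and $-\epsilon B\le Q'-Q\le\epsilon B$ with $0\le\epsilon<1$, then $Q'>0$ and*

$$(1-\epsilon)^3\le\rho(Q',B)/\rho(Q,B)\le(1+\epsilon)^3 .$$

**Proof.** Fix $t$, and put $x=U_Qt$, $x'=U_{Q'}t$ and $d=x'-x$. Since $(1-\epsilon)Q\le Q'\le(1+\epsilon)Q$, the two minima satisfy

$$(1-\epsilon)|x|_Q^2\le|x'|_{Q'}^2\le(1+\epsilon)|x|_Q^2 .$$

By (2), $d^\top Qx=d^\top Q'x'=0$. Thus

$$|d|_B^2\le d^\top Qd=d^\top(Q-Q')x'\le\epsilon|d|_B|x'|_B,$$

and the triangle inequality gives $(1-\epsilon)|x'|_B\le|x|_B\le(1+\epsilon)|x'|_B$. As $t$ is arbitrary, we have compared the numerator matrices of $\rho$ within factors $1\pm\epsilon$ and the denominator matrices within factors $(1\pm\epsilon)^2$. Monotonicity of the trace completes the proof. □

The ratio in Proposition 1 does not change when its second argument $B$ is multiplied by a positive scalar.

Now fix $a\notin\omega$ and put

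$$\nu_1=\omega\cap\nu_0,\qquad \nu=(\omega\cup\{a\})\setminus\nu_0,\qquad G=(H,\Psi_\nu).$$

Partition $R=G^\top A^{-1}G/n$ into blocks $R_{11},R_{12},R_{21},R_{22}$ accordingly, and define

$$F=R_{22}-R_{21}R_{11}^{-1}R_{12},\qquad \Phi=R_{11}^{-1}+R_{11}^{-1}R_{12}F^{-1}R_{21}R_{11}^{-1},\qquad \epsilon=\frac{\lambda_{\max}(S^{-1}\Phi)}{n}.$$

Thus $\Phi$ is the upper left block of $R^{-1}$. Terms involving an empty set are omitted.

**C5:** $R_{11}$ is invertible and, for the sets $\nu$ considered, $\lambda_{\max}(R_{21}R_{11}^{-2}R_{12})=O(1)$ and $n\lambda_{\min}(F)\to\infty$.

Condition C5 of [6] has one more requirement, which we do not need.

For $a\in\nu_0$, let $E$ and $E_1$ be the coordinate selection matrices with $\Psi_a=HE$ and $\Psi_{\nu_1}=HE_1$. Set

$$L=S^{-1}-S^{-1}E_1(E_1^\top S^{-1}E_1)^{-1}E_1^\top S^{-1},$$

$$M=E^\top LE,\qquad N=E^\top L\Phi LE,\qquad T=n\operatorname{tr}(N^{-1}M).$$

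Direct multiplication gives $E_1^\top L=0$, $LSL=L$ and $E^\top SLE=I$. So $LE$ has full column rank, and $M$ and $N$ are positive definite.

In [6], the matrices $S$, $A$, $L$ and $\Phi$ are written $E_{\nu_0}^\top\Sigma E_{\nu_0}$, $A_{\nu_0}$, $\Sigma^{-1}_{\nu_0\setminus\nu_1}$ and $\Phi_0$. The other two matrices in their theorem simplify to

$$\Phi_1=SL\Phi LS,\qquad \Phi_2=(E^\top S^{-1}\Phi_1S^{-1}E)N^{-1}M^2=M^2.$$

**Theorem 1.** *Suppose that $S>0$, that $G$ has full column rank, and that $\eta<1$ and $\epsilon<1$.*

*(i) If $a\notin\nu_0$, then*

$$1-\eta\le\frac{\mathrm{SNR}_{a|\omega}}{\theta\kappa}\le(1+\eta)(1+\epsilon).$$

*(ii) If $a\in\nu_0$, then $T\ge\kappa/\epsilon$ and*

$$(1-\eta)(1-\epsilon)^3\le\frac{\mathrm{SNR}_{a|\omega}}{\theta T}\le(1+\eta)(1+\epsilon)^3 .$$

**Proof.** Since $(1-\eta)\theta I\le A\le(1+\eta)\theta I$, the index lies between $(1-\eta)\theta\rho(C,A)$ and $(1+\eta)\theta\rho(C,A)$. It remains to bound $\rho(C,A)$.

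Let $V=(G^\top A^{-1}G)^{-1}$. Its upper left block is $V_0=\Phi/n$, and $V_0\le\epsilon S$ by the definition of $\epsilon$. To a vector $w\in\mathbb R^n$ attach its gains $u=G^\top w$, whose active part is $u_0=H^\top w$. The constraints on the filter read $u_a=t$, $u_\omega=0$, and its objective is $|w|_C^2=|u_0|_S^2+|w|_A^2$. For given $u$, (2) shows that $|w|_A^2$ is smallest at $w=A^{-1}GVu$, where it equals $|u|_V^2$. Hence the optimal vector $w=Wt$ satisfies

$$|w|_A^2=|u|_V^2,\qquad |w|_C^2=|u_0|_S^2+|u|_V^2,\tag{5}$$

and its gains minimize the last expression subject to $u_a=t$, $u_\omega=0$.

(i) Since $a\notin\nu_0$, multiplying $u_0$ by a scalar preserves the constraints. The derivative of the objective in the direction $d=(u_0^\top,0)^\top$ therefore vanishes, so

$$|u_0|_S^2=-d^\top Vu\le|u_0|_{V_0}|u|_V\le\sqrt\epsilon\,|u_0|_S|u|_V .$$

Thus $|u_0|_S^2\le\epsilon|u|_V^2$. By (5), $W^\top AW\le W^\top CW\le(1+\epsilon)W^\top AW$, which gives $\kappa\le\rho(C,A)\le(1+\epsilon)\kappa$.

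(ii) Now $\nu\subseteq\omega$, so $u=(u_0^\top,0)^\top$, and the remaining constraint is $(E,E_1)^\top u_0=Zt$. Write $\rho_0$ for the function $\rho$ formed with $D=(E,E_1)$. Then (5) says that

$$\rho(C,A)=\rho_0(S+V_0,V_0).$$

Proposition 1, with $Q=S$, $Q'=S+V_0$ and $B=V_0/\epsilon$, places this within factors $(1\pm\epsilon)^3$ of $\rho_0(S,V_0)$. Also $\rho_0(S,V_0)\ge\kappa/\epsilon$, because $V_0\le\epsilon S$.

Finally, $U_S=LEM^{-1}$ by (2): this matrix satisfies the constraints, and the columns of $SLE$ lie in the range of $(E,E_1)$. Therefore

$$U_S^\top SU_S=M^{-1},\qquad U_S^\top V_0U_S=M^{-1}NM^{-1}/n,$$

and $\rho_0(S,V_0)=n\operatorname{tr}(N^{-1}M)=T$. □

**Corollary 1** (Theorem 2 of [6]). *Assume C2–C5 and $\lambda_{\min}(S)^{-1}=O(1)$. Assume also (3), or only $q\kappa=o(\sqrt n)$. Then:*

*(i) for $a\notin\nu_0$, $\ \mathrm{SNR}_{a|\omega}=\zeta_0\sigma^2\kappa\,(1+o(1))$;*

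*(ii) for $a\in\nu_0$, $\ \mathrm{SNR}_{a|\omega}=\zeta_0\sigma^2(1+o(1))\,T+\zeta_0\sigma^2(1+o(1))\operatorname{tr}\Phi_2$, and $T/\kappa\to\infty$.*

*These statements are uniform over any family of pairs $(a,\omega)$ on which C5 holds uniformly.*

**Proof.** By C5, $G$ has full column rank for large $n$. By (4), C4 and C5,

$$\epsilon\le\frac1{\lambda_{\min}(S)}\left\{\frac{\|A\|}{\lambda_{\min}(H^\top H)}+\frac{\lambda_{\max}(R_{21}R_{11}^{-2}R_{12})}{n\lambda_{\min}(F)}\right\}\to0 .$$

Since $L\le S^{-1}$, we have $\operatorname{tr}\Phi_2=\operatorname{tr}M^2\le\kappa\lambda_{\min}(S)^{-2}=O(\epsilon T)$. Both claims now follow from Theorem 1. □

In particular, the divergence $T/\kappa\to\infty$, which is imposed separately as (12) in [6], holds automatically.

Two examples show that the corrections are needed. First, let $q=1$, $A=\theta I$, $a=1$ and $\omega=\emptyset$. Then $W=H(H^\top H)^{-1}$ and $T=\operatorname{tr}(HSH^\top)/\theta$, so the index is exactly $\theta T+\theta\kappa$. The factor is thus $\theta$, not $1/\theta$.

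Second, bounds on the marginal densities alone allow $\|\Psi_1-\Psi_2\|_F\to0$. Take $p=q=2$, $A=I$, $S=2I$, $a=1$ and $\omega=\{2\}$. Then $T\le2\|\Psi_1-\Psi_2\|_F^2\to0$ and $\operatorname{tr}\Phi_2=\kappa/4$, whereas the index is at least $\kappa$. So (ii) would fail.

### 3.2. With estimated C

**C6:** For positive constants $\tau_1,\kappa_1$, we have $P(|y_{ij}|>u)\le\exp(1-\tau_1u^{\kappa_1})$ for all $i,j$ and $u>0$.

**C7:** For positive constants $\tau_2,\kappa_2$, the permuted responses are strongly mixing, with coefficient at most $\exp(-\tau_2l^{\kappa_2})$ at lag $l$.

Let $m_n$ be the largest number of non-zero entries in a row of $C$, and let $s_n=nm_n$.

**Theorem 2.** *Assume C2, C6, C7 and $n\tau\to0$. Uniformly over all $(a,\omega)$ for which $(\Psi_a,\Psi_\omega)$ has full column rank,*

$$\widehat{\mathrm{SNR}}_{a|\omega}=\mathrm{SNR}_{a|\omega}\{1+O_p(n\tau)\}=\mathrm{SNR}_{a|\omega}+O_p(n^2\tau).$$

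**Proof.** Apply Proposition 1 with $Q=C$, $Q'=\hat C_{hs}$, $B=\sigma^2I$, and with $\|\hat C_{hs}-C\|/\sigma^2$ in place of $\epsilon$. This number does not depend on $(a,\omega)$ and is $O_p(n\tau)$ by Lemma 2. This proves the first equality. For the second, $W(W^\top W)^{-1}W^\top$ is an orthogonal projection, so $\mathrm{SNR}_{a|\omega}\le\operatorname{tr}C=O(n)$ by C6. □

Hence Corollary 1 holds for the estimated index with $o_p(1)$ in place of $o(1)$ and no further remainder. The additive form stated in [6] follows as well.

**Corollary 2** (Theorem 4 of [6]). *In addition to the hypotheses of Corollary 1, assume C1, C6, C7 and $s_n\tau\to0$. Then both formulas of Corollary 1 hold for $\widehat{\mathrm{SNR}}_{a|\omega}$, with the same non-random $o(1)$ terms and an added remainder $O_p(s_n\tau)$.*

**Proof.** Theorem 2 applies because $s_n\ge n$. By (4),

$$cqn\le\lambda_{\min}(S)\operatorname{tr}(H^\top H)\le\operatorname{tr}(HSH^\top)\le\operatorname{tr}C=O(n).$$

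So $q$ is bounded, and Lemma 3 gives $n^2=O(s_n)$. □

For the screening procedure, suppose that the hypotheses of Corollary 1 and Theorem 2 hold, with C5 uniform over single non-active covariates. With probability tending to one, every remaining active covariate then outranks every non-active one, for all $\omega\subsetneq\nu_0$ simultaneously. The first $q$ steps therefore select exactly $\nu_0$. The scree-plot stopping rule of [6] is not part of these theorems, and we make no claim about it.

## 4. Discussion and conclusion

We have bounded the nulled SNR in terms of three numbers: the departure $\eta$ from white noise, the noise-to-signal level $\epsilon$, and the estimation error $\|\hat C_{hs}-C\|$.

Working with $\epsilon$ also removes a conflict among the published hypotheses. The spline approximations in [6] have uniform error $O(\kappa^{-r_0})$. Take a finite difference of order $r+1$ with step of order $1/\kappa$, long enough that no B-spline is non-zero at two of its nodes. By C1, its value on the approximating spline is $O(\kappa^{-r_0})$. This value is a linear form in the coefficients whose norm is bounded below, because at each node boundedly many B-splines are non-zero and they sum to one. Hence $\lambda_{\min}(S)=O(\kappa^{-2r_0})$. As (3) forces $\kappa\to\infty$, the three assumptions C1, (3) and $\lambda_{\min}(S)^{-1}=O(1)$ cannot hold together.

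None of our proofs uses this conflict, and our statements avoid it. Theorem 1 allows $\lambda_{\min}(S)\to0$, Corollary 1 does not assume C1, and neither corollary requires (3).

The reduction (5) also gives the expansions of the power in Theorem 1 of [6]. The power of a set $\xi$ is $\operatorname{tr}\Gamma$, where $\Gamma=(\Psi_\xi^\top C^{-1}\Psi_\xi)^{-1}$, and $t^\top\Gamma t$ is the minimum of $|u_0|_S^2+|u|_V^2$ subject to $u_\xi=t$. If $\xi\cap\nu_0=\emptyset$, take $\nu=\xi$ and complete the square in $u_0$ to get

$$\Gamma=n^{-1}F^{-1}-n^{-2}F^{-1}R_{21}R_{11}^{-1}(S+V_0)^{-1}R_{11}^{-1}R_{12}F^{-1}.$$

If $\xi\subseteq\nu_0$, take $\nu=\emptyset$ and let $x$ minimize $|x|_S$ subject to $x_\xi=t$. For every feasible $x+d$ we have $d^\top Sx=0$, and so

$$|x+d|_{S+V_0}^2-|x|_{S+V_0}^2\ge|d|_S^2-2\epsilon|d|_S|x|_S\ge-\epsilon^2|x|_S^2 .$$

Thus $t^\top\Gamma t$ equals $|x|_S^2+|x|_{V_0}^2$ up to an error of at most $\epsilon^2|x|_S^2$.

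## Appendix A

We use two standard results.

* *Stability of B-splines* ([5], Chapter 5, Theorem 4.2). Consider normalized B-splines of fixed order on quasi-uniform knots with spacing of order $1/\kappa$. The spline $s$ with coefficient vector $\beta$ satisfies $\int_{\mathcal I}s^2\ge c|\beta|^2/\kappa$.
* *Davydov's inequality* [4]. If $X$ and $Y$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha_0$, then $|\operatorname{cov}(X,Y)|\le12\,\alpha_0^{1/2}(\mathbb EX^4\,\mathbb EY^4)^{1/4}$.

The first lemma is a version of the bound that [6] quotes from Stone [12] and Huang et al. [9]. We include a proof because $q$ is fixed in [9].

**Lemma 1.** *Under C3 and $q\kappa=o(\sqrt n)$, (4) holds with probability tending to one.*

**Proof.** Let $g^\top$ be a row of $H$ and $b$ a unit vector. Then $b^\top g=\sum_{k\le q}s_k(x_k)$, where the splines $s_k$ have zero-sum coefficient vectors $\beta_k$ with $\sum_k|\beta_k|^2=1$. Subtracting a constant from $s_k$ subtracts it from every coefficient, which cannot decrease $|\beta_k|$. By stability, the variance of $s_k$ under the uniform law is at least $c|\beta_k|^2/\kappa$.

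The joint density is at least $K_1/K_2$ times the uniform density, under which the variances add. Thus $\mathbb Egg^\top\ge(c/\kappa)I$. Since B-splines are non-negative and sum to one, $|g|^2\le q$, and therefore

$$\mathbb E\|H^\top H/n-\mathbb Egg^\top\|_F^2\le q^2/n=o(\kappa^{-2}).$$

Markov's inequality completes the proof. □

**Lemma 2.** *Under C2, C6 and C7, $\|\hat C_{hs}-C\|_F=O_p(n\tau)$.*

**Proof.** Put $\mathbf z_j=\mathbf y_j-\boldsymbol\mu$, so that

$$\hat C-C=J^{-1}\sum_j(\mathbf z_j\mathbf z_j^\top-C)-\bar{\mathbf z}\bar{\mathbf z}^\top.$$

By C6, the eighth moments of the coordinates are uniformly bounded. By C7, the square roots of the mixing coefficients are summable. Davydov's inequality shows that each entry of the first term, and each coordinate of $\bar{\mathbf z}$, has mean square $O(1/J)$. Hence $\|\hat C-C\|_F=O_p(n/\sqrt J)$.

Thresholding changes each entry by at most $h\tau$, so $\|\hat C_h-\hat C\|_F\le nh\tau$. Finally, $\|\hat C_{hs}-\hat C_h\|_F\le b_n$ because $b_n\le d_n$. The sum defining $b_n^2$ has $Jn^2$ terms of bounded mean, so $\mathbb Eb_n^2=O(n^2/J)$. Adding the three bounds proves the claim. □

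The last lemma serves only to express the remainder through $s_n$. It says that a smooth signal of non-negligible variance cannot have a sparse covariance.

**Lemma 3.** *Assume C1, C2, C4 and C6. If $q=O(1)$ and $\operatorname{tr}(HSH^\top)\ge c_0n$ for a constant $c_0>0$, then $n=O(m_n)$.*

**Proof.** Let $\mathbf f=\sum_{k\le q}f_{k1}(\mathbf x_k)$, whose covariance is $C-\sigma^2I$. For large $n$ there is a unit vector $x$ orthogonal to the columns of $H$, and $x^\top Ax=x^\top Cx\ge\sigma^2$. So C4 gives $\theta\ge\sigma^2$, and

$$\mathbb E|\mathbf f|^2=\operatorname{tr}(HSH^\top)+\operatorname{tr}A-n\sigma^2\ge(c_0-o(1))n.$$

Split $\mathcal I$ into $l$ equal intervals and replace each component by its Taylor polynomial of degree $r$ on each interval. By C1, $\mathbf f$ lies within distance $cq\sqrt n\,l^{-r_0}$ of a fixed subspace of dimension at most $(r+1)ql$. Projecting on this subspace gives

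$$\mathbb E|\mathbf f|^2\le(r+1)ql\,\|C\|+cq^2nl^{-2r_0}.$$

Taking $l$ to be a large constant yields $\|C\|\ge cn$. On the other hand, $\|C\|\le\max_i\sum_k|c_{ik}|=O(m_n)$ by C6. □
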